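# Queuing with Heterogeneous Users and Busy/Idle Feedback: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server is shared by eager customers, who are lost unless served at once, and tolerant customers, who queue. We ask what is achievable when the admission control of the eager class sees only whether the tolerant queue is empty. We consider Poisson arrivals, exponential jobs and the processor sharing rule of Kavitha and Sinha. The rates are fixed and finite, and the tolerant queue is stable alone but overloaded under full admission. Let $\delta$ be the fraction of capacity that the blocking target leaves unused. As $\delta\to0$, the least expected sojourn time grows as $\delta^{-1/2}$. Its coefficient is an explicit expression times a universal Brownian constant between $0.84$ and $1$. We also obtain the optimum when the queue length is seen only up to a level $m$, uniformly in $m\ge1$. Memory without feedback, and busy/idle feedback without memory, both need a sojourn time of order at least $1/\delta$.

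## I. Introduction

Voice and data calls that compete for one channel measure its quality differently. A voice call is eager, and cares about its blocking probability. A data call is tolerant, and cares about its sojourn time. Kavitha and Sinha [1] study the achievable pairs of these two measures, in a fluid limit for the eager class. For static policies, which ignore the tolerant queue, they conjecture a pseudo conservation law and verify it for two families of schedulers. This law makes the sojourn time proportional to $1/\delta$, where $\delta$ is the unused fraction of the capacity.

They also give one dynamic policy that beats the law. It uses a single bit: whether the tolerant queue is empty. The bit is a natural one, since a voice scheduler can sense activity on the channel without access to the data buffers. How far can this bit take us?

We answer the question as $\delta\to0$, for the exponential processor sharing model of [1], when full admission overloads the tolerant queue. No fluid limit is taken. The dynamic policy of [1] still needs order $1/\delta$. The best policy with the same bit achieves order $\delta^{-1/2}$, and we identify its coefficient. After each idle period the scheduler builds up a backlog, and then steers it along a planned path without seeing it. The same analysis gives the optimum for every depth of observation.

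The closest work is that of Chaudhary, Kavitha and Nair [2]. They find the Pareto frontier in the fluid limit when the tolerant queue is fully observed, assuming that each admission sub-policy alone keeps it stable. For a fully observed single-class queue that can be overloaded, the optimal heavy-traffic delay is logarithmic [3], [4]. Our formula has that familiar form at $m=\infty$. Square-root trade-offs are also known under full observation [4], [5], where they arise from the curvature of a reward or cost. Here the reward is linear, and the square root is caused by the missing information.

Hassin and Ravner [6] show that memory improves admission to an unobservable queue, and Lin and Ross [7] treat loss systems with incomplete information. Inventories and queues that are observed only at zero appear in [8], [9], where optimal discounted policies are shown to exist. We know of no earlier determination of the optimal heavy-traffic trade-off under such observations. Two ingredients of our schedulers are classical: accumulating a backlog with a timer, as in the $T$-policy [10], and regulating traffic against a budget, as in a token bucket.

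Section II describes the model and Section III states the law. Sections IV and V prove the lower and upper bounds. Section VI gives an example, and Section VII examines the role of memory.

## II. Problem Statement and System Model

Tolerant ($\tau$) and eager ($\epsilon$) customers arrive in Poisson streams of rates $\lambda$ and $\lambda_\epsilon$. Their jobs are exponential with parameters $\mu$ and $\mu_\epsilon$. Put $\rho=\lambda/\mu$ and $\rho_\epsilon=\lambda_\epsilon/\mu_\epsilon$. Under the processor sharing ($PS$) rule, admitted $\epsilon$-customers pre-empt the $\tau$-class and share the whole server. At most $K$ of them can be present.

Let $N(t)$ and $J(t)$ be the numbers of $\tau$- and $\epsilon$-customers, both initially zero. Then $J$ decreases at rate $\mu_\epsilon$ when $J\ge1$, and $N$ decreases at rate $\mu$ when $N\ge1$ and $J=0$. We generate the arrivals and potential departures with four independent Poisson clocks. The capacity left to the $\tau$-class, and the idle time, are
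$$C(t)=\int_0^t1_{\{J=0\}}\,ds,\qquad I(t)=\int_0^t1_{\{N=J=0\}}\,ds .$$

*Full admission* accepts every $\epsilon$-arrival that finds $J<K$. It gives $C(t)/t\to1/a_0$, where $a_0=\sum_{j=0}^K\rho_\epsilon^j$. Throughout, we assume
$$1/a_0<\rho<1. \tag{1}$$
The four rates and $K$ are fixed. The letter $c$ denotes positive constants that depend only on them.

### A. Achievable region

A policy has *depth* $m\in\{0,1,\dots,\infty\}$ if its admission decisions use only the history of the $\epsilon$-class, the history of $\min\{N,m\}$, and an independent random seed. Depth $0$ is static, depth $1$ is busy/idle feedback, and depth $\infty$ is full observation.

The performance measures are
$$P_B=\limsup_{t\to\infty}\frac{E[\text{number blocked by }t]}{\lambda_\epsilon t},\qquad \bar N=\limsup_{t\to\infty}\frac1t\int_0^tE[N(s)]\,ds .$$
Following Little's law, we take $E[S_\tau]=\bar N/\lambda$ as the expected sojourn time. Put $p_*=1-(1-\rho)/\rho_\epsilon$. The lower boundary of the achievable region at depth $m$ is described by
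$$N_m(\delta)=\inf\{\bar N:\ \text{depth }m,\ P_B\le p_*+\delta/\rho_\epsilon\}.$$

### B. Heavy-traffic limit

**Lemma 1.** *If $\bar N<\infty$, then $\limsup E[I(t)]/t=\rho_\epsilon(P_B-p_*)$ and $\limsup E[C(t)]/t=\rho+\rho_\epsilon(P_B-p_*)$.*

*Proof:* The expected number of $\epsilon$-departures by time $t$ is $\mu_\epsilon(t-E[C(t)])$. It differs from the expected number of admissions by at most $K$, which gives the second identity.

Next, $E[N(t)]=\lambda t-\mu E[C(t)-I(t)]$. Since $E[N]$ grows at rate at most $\lambda$, we have $\int_0^tE[N]\,ds\ge E[N(t)]^2/(2\lambda)$. Hence $E[N(t)]=o(t)$, and the first identity follows. ∎

Thus $P_B\ge p_*$ whenever $\bar N<\infty$, and the blocking constraint says that the idle fraction is at most $\delta$. We study $\delta\downarrow0$. In this notation the pseudo conservation law of [1] reads $\bar N=\rho/\delta$.

## III. A Square-Root Law

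The law involves two constants. The first summarizes the $\epsilon$-class. Let $\Psi_j$ be the time for $J$ to go from $j$ to $0$ under full admission, so that $1+\lambda_\epsilon E[\Psi_1]=a_0$. Let $z\in(0,1)$ solve
$$\frac{\mu}{z}=\lambda+\lambda_\epsilon\,\frac{1-E[e^{-\lambda(1-z)\Psi_1}]}{1-z}. \tag{2}$$
The left side decreases from $\infty$ to $\mu$, and the right side increases to $\lambda a_0>\mu$. So there is exactly one solution. In the fluid limit of [1] it tends to $1/(a_0\rho)$.

The second constant is universal. A *profile* is a continuous function $b$ on a finite interval $[0,t_b]$, with finitely many linear pieces and $b(0)>0$. For a standard Brownian motion $B$, let $\sigma_b=t_b\wedge\inf\{t:b(t)+B(t)\le0\}$ and
$$T(b)=E[\sigma_b],\qquad A(b)=E\int_0^{\sigma_b}(b+B)\,dt,\qquad \kappa=\inf_b\frac{A(b)}{T(b)^{3/2}} .$$

**Lemma 2.** *We have $0.84<\kappa<1$. For $b(t)=1-t$, the ratio $A(b)/T(b)^{3/2}$ tends to $1$ as $t_b\to\infty$.*

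The proof is in Appendix A. Replacing $b$ by $xb(\cdot/x^2)$ multiplies $T$ by $x^2$ and $A$ by $x^3$. Optimizing over $x$ gives
$$V:=\sup_b\,[T(b)-A(b)]=\frac4{27\kappa^2}. \tag{3}$$

**Theorem 1.** *Assume (1), and put*
$$\ell=\frac{\log(1/\delta)}{\log(1/z)},\qquad \Lambda_m=\sqrt{\frac{2\rho\,z^m}{(1-z)\,\delta}},\qquad \Lambda_\infty=0 .$$
*As $\delta\downarrow0$, uniformly over $1\le m\le\infty$,*
$$\boxed{\,N_m(\delta)=(1+o(1))\big(\min\{m,\ell\}+\kappa\Lambda_m\big).}$$
*In particular, the least expected sojourn time under busy/idle feedback is asymptotic to*
$$\kappa\sqrt{\frac{2z}{\lambda\mu(1-z)\,\delta}} .$$

So the first level of observation gives the exponent $1/2$. Each further level multiplies the square-root term by $\sqrt z$, until the logarithm takes over.

The exponent has a simple explanation. Full admission builds a backlog of size $L$ at a bounded expected cost in idle time. A scheduler that then matches capacity to demand can keep the queue busy for a time of order $L^2$. The idle fraction is therefore of order $L^{-2}$.

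## IV. A Lower Bound for All Schedulers

### A. Blocking probability of the $\epsilon$-class

By Lemma 1 it suffices to study the idle time. Define
$$h_j=E[e^{-\lambda(1-z)\Psi_j}],\qquad H(n,j)=\frac{z^{n+1}h_j}{\mu(1-z)},\qquad w_m=H(m-1,0).$$
Note that $1=h_0>h_1>\dots>h_K>0$ and $\Lambda_m^2=2\lambda w_m/\delta$.

Fix finite $m,r\ge1$. An *$r$-excursion* starts when $N$ reaches $m-1+r$, unless one is already in progress. It ends when $N$ next equals $m-1$, at which time $J=0$. Let $n(t)$ count the $r$-excursions started by time $t$.

**Lemma 3.** *Under a policy of any depth:*

*(a) $H(N,J)+I$ is a submartingale, with zero drift during full admission;*

*(b) $c\,E\int_0^t1_{\{N=k\}}ds\le z^{-k}E[I(t)]+1$ for all $k\ge0$;*

*(c) $w_m(1-z^r)\,(E[n(t)]-1)\le E[I(t)]+H(0,0)$.*

*Proof:* (a) Consider full admission first. When $J\ge1$, the $\epsilon$-transitions give $H$ the drift $\lambda(1-z)H$, by the first-step equations for $h_j$. The $\tau$-arrivals cancel it. When $J=0$ and $N\ge1$, the drift is
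$$H\cdot[\lambda(z-1)+\mu(1/z-1)+\lambda_\epsilon(h_1-1)],$$
which is zero by (2). At $(0,0)$ the middle term is absent, so the drift is $-\mu(1/z-1)H(0,0)=-1$. The growth of $I$ cancels it. Finally, a rejection only removes a downward jump of $H$.

(b) Let $d\ge0$ be the drift of $H+I$. Since $H\le H(0,0)$, we have $E\int_0^td\,ds\le E[I(t)]$. Apply the concave function $1-e^{-x}$ to $x=z^{-k}H$.

When $N=k$, $x$ lies in the fixed interval $[H(0,K),H(0,0)]$, and a $\tau$-arrival moves it to $zx$. There the function is below its tangent at $x$ by at least a constant. Hence $1-e^{-z^{-k}H}$ has drift at most $z^{-k}d-c1_{\{N=k\}}$. It takes values in $[0,1]$, and integration gives (b).

(c) Sum the increments of $H+I$ up to time $t$ over the gaps that follow $r$-excursions. By (a), the sum has nonnegative mean. At least $n(t)-1$ gaps are complete, and in each of them $H$ falls from $w_m$ to at most $z^rw_m$. An incomplete gap raises $H$ by at most $H(0,0)$. ∎

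### B. Expected sojourn time of the $\tau$-class

During an excursion, a depth-$m$ scheduler learns nothing about the $\tau$-queue except that the excursion has not ended. The next lemma limits what it can do in that time. Its proof is in Appendix B.

**Lemma 4.** *Fix $r\ge1$. Start the $\tau$-queue with $r$ jobs and give it a deterministic cumulative capacity $C$, piecewise linear with slopes $0$ and $1$. Let $\sigma$ be the minimum of its emptying time and a constant $t_0<\infty$. As $g\to\infty$,*
$$\sup_{C,\,t_0}\ E\int_0^\sigma(g-N)\,dt\le(V+o(1))\frac{g^3}{2\lambda}.$$

Consider a depth-$m$ policy that meets the blocking constraint and has $\bar N<\infty$. Write
$$N=\min\{N,m-1\}+\tilde N,\qquad \tilde N=(N-m+1)^+.$$
By Lemmas 1 and 3(b), the long-run fraction of time with $N<k$ is $O(\delta z^{-k})$. Summing over $1\le k\le\min\{m-1,\ell\}$ gives, uniformly in $1\le m\le\infty$,
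$$\liminf_{t\to\infty}\frac1tE\int_0^t\min\{N,m-1\}\,ds\ge\min\{m,\ell\}-O(1). \tag{4}$$

Now let $m$ be finite, and consider an $r$-excursion starting at time $\theta\le t$. Condition on the past at $\theta$, the seed, and both $\epsilon$-clocks. Until the excursion ends, the policy acts as it would if it were to observe the value $m$ forever. The capacity it would then leave is fixed by the conditioning, and the $\tau$-clocks after $\theta$ are independent of it.

So Lemma 4 applies to $\tilde N$, with $t_0=t-\theta$. Outside the $r$-excursions we have $N<m-1+r$. Therefore
$$E\int_0^t(g-\tilde N)\,ds\le g\,E\int_0^t1_{\{N<m-1+r\}}ds+E[n(t)]\,(V+o(1))\frac{g^3}{2\lambda}.$$
Divide by $t$, apply Lemma 3(b,c), and note that $\delta z^{-m}=O(\Lambda_m^{-2})$. This gives
$$\liminf_{t\to\infty}\frac1tE\int_0^t\tilde N\,ds\ge g\big(1-O(z^{-r}\Lambda_m^{-2})\big)-\frac{(V+o(1))\,g^3}{(1-z^r)\Lambda_m^2}.$$
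Take $g=\frac32\kappa\Lambda_m$ and use (3). Let $\Lambda_m\to\infty$ and then $r\to\infty$. Adding (4), we obtain
$$N_m(\delta)\ge\min\{m,\ell\}+(\kappa-o(1))\Lambda_m\qquad\text{as }\Lambda_m\to\infty. \tag{5}$$

## V. Dead Reckoning $DR$-$(m,b,L)$ Schedulers

Fix a finite $m\ge1$, a profile $b$ and a scale $L$. The scheduler uses full admission while $N<m$. Each time $N$ rises from $m-1$ to $m$, an excursion starts, and the scheduler measures $t$ and $C(t)$ afresh from that instant. Put
$$Y(t)=\lambda t-\mu C(t),\qquad y_L(t)=L\,b(2\lambda t/L^2),\qquad t_L=\frac{t_bL^2}{2\lambda}.$$
Here $Y$ estimates the growth of the backlog from the $\epsilon$-history alone, and $y_L$ is its target. Until $N$ returns to $m-1$, the rule is:

> Admit an $\epsilon$-arrival that finds $J<K$ if and only if $t<t_L$ and $Y(t)<y_L(t)$.

The only feedback used is the bit $1_{\{N\ge m\}}$.

Let $q_j$ be the probability that full admission, started from $(m,j)$, never brings $N$ to $m-1$. On that event $N\to\infty$, by (1). Optional stopping in Lemma 3(a) gives $(1-q_j)w_m=H(m,j)$. Thus $q_j=1-zh_j>0$.

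**Lemma 5.** *Under $DR$-$(m,b,L)$, consider an excursion starting from $(m,j)$. The law of $\tilde N$ during it does not depend on $m$. As $L\to\infty$,*
$$E[\text{length}]\sim q_jT(b)\frac{L^2}{2\lambda},\qquad E\int\tilde N\,dt\sim q_jA(b)\frac{L^3}{2\lambda}.$$

The proof is in Appendix C.

### A. Blocking probability and expected sojourn time

The system regenerates at the ends of excursions, in state $(m-1,0)$. The part of a cycle before its excursion has finite mean, because it takes place on a finite state space. Let $J_0$ be the value of $J$ when the excursion starts.

All the idling occurs before that start. By Lemma 3(a), the expected idle time in a cycle is exactly
$$w_m-E[H(m,J_0)]=w_mE[q_{J_0}].$$
Lemma 5 contributes the same factor $E[q_{J_0}]$ to the length and the area. The renewal reward theorem therefore gives, uniformly in $m$ as $L\to\infty$,
$$\lim_{t\to\infty}\frac{E[I(t)]}t\le(1+o(1))\frac{2\lambda w_m}{T(b)L^2},\qquad \bar N\le m+(1+o(1))\,L\,\frac{A(b)}{T(b)}.$$

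Choose $L=(1+\eta)\Lambda_m/\sqrt{T(b)}$ with $\eta>0$. By Lemma 1, the blocking constraint holds once $\Lambda_m$ is large. Since $b$ and $\eta$ are arbitrary,
$$N_m(\delta)\le m+(\kappa+o(1))\Lambda_m\qquad\text{as }\Lambda_m\to\infty. \tag{6}$$

### B. Proof of Theorem 1

It suffices to consider sequences $(\delta,m)$ with $\delta\to0$, along which $\Lambda_m$ either tends to infinity or stays bounded. Note that $\Lambda_m^2$ is a constant multiple of $z^{m-\ell}$.

In the first case, eventually $m\le\ell$, and (5) and (6) give the result.

In the second case $m\ge\ell-O(1)$, and we must show $N_m(\delta)\sim\ell$. The lower bound is (4). For the upper bound, use the depth $m'=\lfloor\ell-\log\ell/\log(1/z)\rfloor$, which is eventually at most $m$. Then $\Lambda_{m'}$ is of order $\sqrt\ell$, and (6) gives $N_m(\delta)\le N_{m'}(\delta)\le\ell+O(\sqrt\ell)$. ∎

By Lemma 2, for fixed finite $m\ge1$, the linear profile with a large $t_b$ is asymptotically within 20% of the optimum.

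## VI. A Numerical Example

Take $K=1$, $\lambda=4$, $\mu=5$, $\lambda_\epsilon=33$ and $\mu_\epsilon=20$. Then (2) gives $z=1/2$. The table evaluates the leading terms for $\bar N$; these are not exact values at finite $\delta$.

| $\delta$ | static law $\rho/\delta$ | busy/idle $\kappa\Lambda_1$ | full observation $\ell$ |
|---|---|---|---|
| $10^{-3}$ | 800 | 33 to 40 | 10.0 |
| $10^{-4}$ | 8000 | 106 to 127 | 13.3 |

## VII. The Role of Memory

Call a policy *forgetful* if it restarts whenever $J=0$. Its decision on an arrival that finds $J=0$ uses only the current observation. Its decisions in the ensuing $\epsilon$-busy period use only what is observed from that arrival onwards. The rule is the same each time, with fresh randomization.

The dynamic policy of [1] is forgetful and has depth $1$. Any rule whose admission probability is a function of $(\min\{N,m\},J)$ is also forgetful.

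**Theorem 2.** *Assume (1), and impose $P_B\le p_*+\delta/\rho_\epsilon$ with $\delta>0$.*

*(a) Every policy of depth $0$, whatever its memory, has $\bar N\ge\rho/\delta$.*

*(b) Every forgetful policy of finite depth $m\ge1$ has $\bar N\ge c\,z^m/\delta-1$.*

*(c) As $\delta\downarrow0$, a depth-$1$ policy whose only memory is one binary flag achieves $\bar N=O(\delta^{-1/2})$.*

The proof is in Appendix D. Part (a) adapts the classical convexity argument for Ross's conjecture [11].

The policy in (c) raises its flag whenever the system is empty. While the flag is up it uses full admission, and it lowers the flag at rate $1/L$ during times with $J=0$. While the flag is down it admits with a fixed probability $p$. In effect, it prolongs the full admission phase of the dynamic policy of [1].

## VIII. Conclusions and Future Work

Under (1), we have determined the heavy-traffic boundary of the achievable region of the $PS$ model at every depth $m\ge1$. Busy/idle feedback reduces the exponent of the sojourn time from $1$ to $1/2$, provided the scheduler has memory. One flag suffices for the exponent, and dead reckoning attains the coefficient.

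We have characterized and bounded $\kappa$, but have not found a closed form for it or an optimal profile. The capacity division rule of [1], general job sizes and the critical case $a_0\rho=1$ are not covered.

## References

[1] V. Kavitha and R. K. Sinha, "Queuing with heterogeneous users: Block probability and sojourn times," arXiv:1709.06593.

[2] K. Chaudhary, V. Kavitha and J. Nair, "Dynamic scheduling in a partially fluid, partially lossy queueing system," arXiv:1904.06480.

[3] J. Spencer, M. Sudan and K. Xu, "Queuing with future information," *Ann. Appl. Probab.* 24, 2014.

[4] T. Qu and S. M. Varma, "Efficiency-reward trade-off in queues with dynamic arrivals," arXiv:2602.00351.

[5] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory* 48, 2002.

[6] R. Hassin and L. Ravner, "Using memory to control admission to unobservable queues," arXiv:2606.02464.

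[7] K. Y. Lin and S. M. Ross, "Admission control with incomplete information of a queueing system," *Oper. Res.* 51, 2003.

[8] A. Bensoussan, M. Çakanyıldırım and S. P. Sethi, "Partially observed inventory systems: The case of zero-balance walk," *SIAM J. Control Optim.* 46, 2007.

[9] Y. H. García, S. Diaz-Infante and J. A. Minjárez-Sosa, "Partially observable queueing systems with controlled service rates under a discounted optimality criterion," *Kybernetika* 57, 2021.

[10] D. P. Heyman, "The T-policy for the M/G/1 queue," *Management Sci.* 23, 1977.

[11] T. Rolski, "Queues with non-stationary input stream: Ross's conjecture," *Adv. Appl. Probab.* 13, 1981.

[12] E. A. Carlen and M. Loss, "Sharp constant in Nash's inequality," *Int. Math. Res. Notices*, 1993.

[13] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence*, Wiley, 1986.

## Appendix A: Proof of Lemma 2

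*Lower bound.* We use Nash's energy method. For $0<t<t_b$, let $u(t,x)$ be the density of $b+B$ killed at zero. On each linear piece of $b$, it is given by the kernel of killed Brownian motion with drift. So it is smooth there, has Gaussian decay, and solves $u_t=\frac12u_{xx}-b'u_x$ with $u(t,0)=0$. Put
$$G=\int u\,dx\le1,\quad \bar x=\frac1G\int xu\,dx,\quad Q=\int u^2dx,\quad D=\int u_x^2\,dx .$$
Then $Q'=-D$ and $T(b)-A(b)=\int_0^{t_b}G(1-\bar x)\,dt$.

We need two lower bounds on $D$. Let $f(x)=x(a-x)^2/6$, so that $f''=x-2a/3$ and $f'(a)=0$. Integration by parts and the Cauchy–Schwarz inequality give
$$G\,(2a/3-\bar x)\le\int_0^a(2a/3-x)u\,dx=\int_0^af'u_x\,dx\le\sqrt{a^5D/270}.$$
The choice $a=5\bar x/2$ yields
$$D\ge\alpha\,G^2/\bar x^3,\qquad \alpha=768/625. \tag{7}$$

The sharp Nash inequality on the line [12] states that $\|u\|_2^6\le\frac{27}{16\pi^2}\|u'\|_2^2\|u\|_1^4$ for $u\in H^1\cap L^1$. Apply it to $u$ extended by zero. With $\beta=(27\alpha/(16\pi^2))^{1/3}<0.6$ and $y=\beta/Q$, it reads
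$$D\ge\alpha/(y^3G^4). \tag{8}$$

The geometric mean of (7) and (8), with weights $5/6$ and $1/6$, gives $D\ge\alpha G\bar x^{-5/2}y^{-1/2}$. The function $(1-x)x^{5/2}$ increases up to its maximum at $5/7$. Hence
$$\frac{\alpha G(1-\bar x)}D\le R(y):=\begin{cases}(1-y)y^3,&y\le5/7,\\ \frac27\left(\frac57\right)^{5/2}y^{1/2},&y>5/7.\end{cases}$$
Here (8) is used directly when $y\le\min\{\bar x,5/7\}$, and the geometric mean otherwise. Since $D\,dt=-dQ=\beta y^{-2}dy$,
$$T(b)-A(b)\le\frac\beta\alpha\int_0^\infty\frac{R(y)}{y^2}\,dy=\frac{125\,\beta}{294\,\alpha}<0.208 .$$
By (3), $\kappa>0.84$.

*Upper bound.* For $b(t)=1-t$ on $[0,\infty)$, Dynkin's formula for $x$ and $x^2$ gives $T=A=1$. The hitting time also has a finite second moment.

For small $s$, replace $b$ by $b-\frac12(1-t/s)^+$. The new process is killed before time $s$ with probability $O(e^{-1/(32s)})$. Otherwise its lifetime is unchanged and its area is smaller by $s/4$. Its area is never larger. So $T\ge1-o(s)$ and $A\le1-s/4+o(s)$, and the ratio is below $1$ for small $s$. Monotone convergence transfers both statements to large finite $t_b$. ∎

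## Appendix B: Proof of Lemma 4

Let $g\to\infty$, with $C$ and $t_0$ varying arbitrarily. Let $F$ be the expectation in the lemma divided by $g^3/(2\lambda)$. We may assume $F>0$.

*Step 1: A moment bound.* Put $G(t)=P(\sigma>t)$. The number of arrivals minus potential departures in $(t/2,t]$ is independent of the past. It has an independent Poisson summand of mean $\lambda t/2$, so its atoms are at most $(\lambda t/2)^{-1/2}$. Therefore
$$P(N(t)=k,\ \sigma>t)\le G(t/2)\,(\lambda t/2)^{-1/2}.$$
A measure of mass $G$ on the positive integers, with atoms at most $a$, has first moment at least $G^2/(2a)$. Using this and then the Cauchy–Schwarz inequality,
$$E\int_0^\sigma N\,dt\ge c\int\frac{\sqrt t\,G(t)^2}{G(t/2)}dt\ge c\,\frac{\big(\int\sqrt t\,G(t)\,dt\big)^2}{\int\sqrt t\,G(t/2)\,dt}=\frac{c}{3\sqrt2}E[\sigma^{3/2}].$$
Since $F>0$, the left side is at most $gE[\sigma]\le gE[\sigma^{3/2}]^{2/3}$. Hence $E[\sigma^{3/2}]=O(g^3)$.

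*Step 2: Scaling and truncation.* Represent the queue by its exponential job sizes, and let $W$ be the workload. By the memoryless property, $E[N(t);\sigma>t]=\mu E[W(t);\sigma>t]$.

From now on measure time, including $\sigma$, by $u=2\lambda t/g^2$. Put
$$b(u)=\frac{\lambda t-\mu C(t)}g,\qquad Z(u)=\frac{\mu\cdot(\text{initial work and work arrived by }t)-\lambda t}g .$$
Up to time $\sigma$, the process $X=b+Z$ equals $\mu W/g$. So $F=E\int_0^\sigma(1-X)\,du$. The process $Z$ has independent increments, does not depend on $C$, and converges weakly to standard Brownian motion. Also $E[Z(u)^2]=u+o(1)$.

By Step 1, $E[\sigma^{3/2}]\le k_0$ for a constant $k_0$. Fix a small $s>0$, and let $t_1=\inf\{u:P(\sigma>u)\le s\}$. The Markov and Hölder inequalities give
$$t_1\le U:=(k_0/s)^{2/3},\qquad E[(\sigma-t_1)^+]\le k_0^{2/3}s^{1/3}.$$
Since $1-X\le1$ before $\sigma$,
$$F\le s+k_0^{2/3}s^{1/3}+E\Big[1_{\{\sigma>s\}}\int_s^{\sigma\wedge t_1}(1-X)\,du\Big]. \tag{9}$$
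The last term is omitted if $t_1\le s$, so assume $t_1>s$.

For $u<t_1$ we have $E[X(u);\sigma>u]\ge s\,b(u)^+-E|Z(u)|$. Moreover, $F>0$ implies $E\int_0^\sigma X\,du\le k_0^{2/3}$. It follows that, for fixed $s$,
$$\int_0^{t_1}b^+du=O(1). \tag{10}$$

*Step 3: Comparison with Brownian motion.* Couple $Z(s+\cdot)-Z(s)$ with a Brownian motion $B$, the pair being independent of the past at $s$. By weak convergence we can do this so that their uniform distance on $[0,U]$ is below $\eta$ on an event $\Gamma$, where $P(\Gamma^c)\le\eta$ and $\eta\to0$ as $g\to\infty$. For $u\ge s$ define
$$\hat X(u)=b(u)+Z(s)+B(u-s)-\eta,$$
$$\sigma_1=t_1\wedge\inf\{u\ge s:\hat X\le0\},\qquad\sigma_2=t_1\wedge\inf\{u\ge s:\hat X\le-2\eta\}.$$
On $\Gamma\cap\{\sigma>s\}$ we have $\hat X<X<\hat X+2\eta$ on $[s,t_1]$, and hence $\sigma_1\le\sigma\wedge t_1\le\sigma_2$. So on all of $\{\sigma>s\}$,
$$\int_s^{\sigma\wedge t_1}(1-X)\,du\le\int_s^{\sigma_1}(1-\hat X)\,du+(\sigma_2-\sigma_1)+1_{\Gamma^c}\Big(U+\int_s^{t_1}\hat X^+du\Big).$$

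Given the past at $s$, the first term is zero if $\hat X(s)\le0$. Otherwise its mean is $T-A$ for a profile, which is at most $V$.

For the second term, $\sigma_1\le u<\sigma_2$ requires
$$Z(s)+\min_{s\le v\le u}\,[b(v)+B(v-s)]\in(-\eta,\eta].$$
The minimum is independent of $Z(s)$. Thus $E[\sigma_2-\sigma_1]\le U\sup_aP(|Z(s)-a|\le\eta)$. This tends to zero, because $Z(s)$ has a continuous limit law.

The mean of the third term tends to zero by (10) and the Cauchy–Schwarz inequality.

So (9) gives $\limsup F\le V+s+k_0^{2/3}s^{1/3}$. Let $s\downarrow0$. ∎

## Appendix C: Proof of Lemma 5

*Step 1: Tracking.* Put $\gamma=\frac12\min\{\lambda-\mu/a_0,\ \mu-\lambda\}>0$. Let $y$ be deterministic and $\gamma$-Lipschitz, with $y(0)=Y(0)$. Use full admission when $Y<y$, and reject otherwise. We claim that, for every initial $J$ and all $t,x\ge0$,
$$P(|Y(t)-y(t)|>x)\le c^{-1}e^{-cx}. \tag{11}$$

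The difference $Y-y$ is $2\mu$-Lipschitz. Suppose that it is below $-x$ at time $t$, where $x\ge2\mu$. Let $k$ be the integer part of the time since its last zero. Then $k\ge x/(2\mu)-1$, full admission holds on $(t-k,t]$, and $Y(t)-Y(t-k)\le\gamma k$.

So the full admission $\epsilon$-queue, started from $J(t-k)$, is empty for a fraction at least $(\lambda-\gamma)/\mu>1/a_0$ of this interval. Deviations of time averages of a finite irreducible Markov chain are exponentially unlikely. This event therefore has probability $O(e^{-ck})$.

Similarly, if $Y(t)-y(t)>x$, then an $\epsilon$-queue with no admissions is empty for a fraction at most $(\lambda+\gamma)/\mu<1$ of such an interval. It empties after at most $K$ exponential times, so this too has probability $O(e^{-ck})$. Summing over $k$ proves (11).

*Step 2: The limit of an excursion.* The admission rule during an excursion involves neither $m$ nor $N$. Continue it up to $t_L$ even if the excursion ends. Continue $\tilde N$ as well, by counting all potential departures while $J=0$. Then
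$$\tilde N=1+Y+M,$$
where $M$ is a martingale with unit jumps and $\langle M\rangle_t=\lambda t+\mu C(t)=2\lambda t-Y(t)$.

Let $\zeta_L$ be the first time that $Y=y_L$. Until then the system coincides with the full admission system driven by the same clocks, in which $Y(t)/t\to\lambda-\mu/a_0>0$. The target starts at $Lb(0)$ and has slope $O(1/L)$. Hence $\zeta_L/L$ converges almost surely to a positive constant.

Apply (11) from time $\zeta_L$, with a union bound over $O(L^2)$ times at unit spacing. It shows that
$$\Delta_L=\sup_{\zeta_L\le t\le t_L}|Y-y_L|$$
has root mean square $O(\log L)$, an empty supremum being zero. In particular, $\sup_{t\le t_L}|Y|=o(L^2)$ in probability.

The martingale $M(L^2u/(2\lambda))/L$ thus has vanishing jumps, and its predictable variation tends to $u$. By the martingale central limit theorem [13, Theorem 7.1.4], it converges weakly to $B$.

Let $\Omega$ be the event that the full admission system never reaches $m-1$, so that $P(\Omega)=q_j$. This event does not depend on $L$. It can be approximated in probability by events determined by a fixed initial time interval, and the same central limit theorem holds conditionally on any such event. Hence $B$ is independent of $1_\Omega$ in the joint limit.

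Off $\Omega$, for large $L$ the excursion ends at a fixed finite time. On $\Omega$ it survives until $\zeta_L=o(L^2)$, after which the scaled $\tilde N$ converges uniformly to $b+B$. Almost surely, $b+B$ goes below zero immediately after a first hit before $t_b$. So its stopped hitting time and area are almost surely continuous functionals.

Consequently, the length and area of the excursion up to $t_L$, divided by $L^2/(2\lambda)$ and $L^3/(2\lambda)$, converge in law to
$$1_\Omega\,\sigma_b\qquad\text{and}\qquad1_\Omega\int_0^{\sigma_b}(b+B)\,du .$$

*Step 3: Expectations.* The scaled length is bounded by $t_b$. Also
$$\sup_{t\le t_L}\tilde N^+\le1+L\max|b|+\Delta_L+\sup_{t\le t_L}|M|,$$
which has second moment $O(L^2)$ by Doob's inequality. So both expectations converge.

If the excursion is still running at $t_L$, admissions stop. The $\epsilon$-queue empties in mean time at most $K/\mu_\epsilon$, and the rest is the emptying of a stable $M/M/1$ queue. This adds $O(L)$ to the expected length and $O(L^2)$ to the expected area. Both are negligible. ∎

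## Appendix D: Proof of Theorem 2

In (a) and (b) we may assume $\bar N<\infty$.

*(a)* Let $Z_t(u)$ be the $\tau$-work that arrives in $(t-u,t]$. For $t\ge U$, the workload satisfies
$$W(t)\ge\sup_{0\le u\le U}\big[Z_t(u)-(C(t)-C(t-u))\big].$$
At depth $0$, $C$ is independent of $Z_t$, which has the law of one compound Poisson process $Z$ for every $t$.

Average over $t\in[U,t']$ and apply Jensen's inequality to the capacity term. Its average mean is at most $uE[C(t')]/(t'-U)$. By Lemma 1, this is at most $u(\rho+\delta+o(1))$. Let $t'\to\infty$ and then $U\to\infty$. Since $E[N]=\mu E[W]$, the Pollaczek–Khinchine formula gives
$$\bar N\ge\mu\,E\sup_{u\ge0}\,[Z(u)-(\rho+\delta)u]=\rho/\delta .$$

*(b)* Watch $N$ only while $J=0$. Under a forgetful policy this is an irreducible Markov chain, which steps down by one at rate $\mu$. Let $R_k(i)$ be its rate of jumping from $k$ to above $k+i$.

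An $\epsilon$-busy period is no longer than under full admission. Hence $\sum_{i\ge0}R_k(i)\le\lambda(1+\lambda_\epsilon E[\Psi_1])=\lambda a_0$. For $k\ge m$ the observation stays at $m$ throughout that period, so $R_k=R_m$.

Counting crossings between $n$ and $n+1$ in the original system gives
$$\lambda E\int_0^t1_{\{N=n\}}ds=\mu E\int_0^t1_{\{N=n+1,\,J=0\}}ds+O(1). \tag{12}$$
If the chain were not positive recurrent, (12) would give every level zero frequency, and $\bar N$ would be infinite. So it is positive recurrent, which forces $\sum_iR_m(i)\le\mu$.

Let $\pi_n$ be the long-run fraction of time in state $(n,0)$. The balance equations give
$$\mu\pi_{n+1}=\sum_{k\le n}\pi_kR_k(n-k)\le\mu\max_{k\le n}\pi_k+\sum_{k\le\min\{n,m-1\}}\pi_kR_k(n-k).$$
Summing the possible increases of the running maximum, and using Lemma 3(b),
$$\sup_n\pi_n\le\pi_0+\rho a_0\sum_{k<m}\pi_k=O(\delta z^{-m}).$$
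By (12), all atoms of the stationary law of $N$ are $O(\delta z^{-m})$. Hence $\bar N+1\ge cz^m/\delta$.

*(c)* For large $L$, assumption (1) allows us to choose $p$ with $\rho\sum_{j=0}^K(p\rho_\epsilon)^j=1-1/L$. A cycle starts with an empty system and a raised flag. Its first stage lasts until the flag is lowered, and its second until the system is empty. Measure time by $C$, and let $N_*$ be the queue length at the end of the first stage.

The first stage has an independent exponential length of mean $L$. During it, $N$ is a reflected compound Poisson process with drift $\lambda a_0-\mu>0$ and finite variance. So $E[N_*]\ge cL$, $E[N_*^2]=O(L^2)$ and $E\int N\,dC=O(L^2)$. By Lemma 3(a), the expected idle time is at most $w_1$.

The second stage has no idle time. In it, $N$ has drift $-\mu/L$, unit downward jumps and a bounded variance rate. Its mean length is $LE[N_*]/\mu$, which is of order $L^2$. Dynkin's formula for $N^2$ gives
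$$\frac{2\mu}L\,E\int N\,dC\le E[N_*^2]+O(L^2).$$

Over a whole cycle, counting crossings gives $\lambda E\int(N+1)\,dt=\mu E\int N\,dC=O(L^3)$. The mean real length of a cycle is at least $cL^2$. So the idle fraction is $O(L^{-2})$ and $\bar N=O(L)$. Take $L$ to be a sufficiently large multiple of $\delta^{-1/2}$ and apply Lemma 1. ∎
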